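# What One SGD Trajectory Reveals: Minimax Rates under General Learning-Rate Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the minimizer and the sandwich covariance can be estimated from one run of stochastic gradient descent (SGD). The result covers every slowly varying learning-rate schedule below a fixed threshold, whether or not it is monotone or tends to zero. A scalar equation gives each minimax rate. A single-pass, Hessian-free estimator attains it with bounded memory and no logarithmic loss. For a gradient of smoothness $s$ in dimension $d\ge3$, the rate for the minimizer is $n^{-s/(2s+d)}$ under a fixed learning rate, $n^{-s/(2s+2)}$ under linear decay, and $n^{-s/(2s+1)}$ under cosine decay.

## 1 INTRODUCTION

SGD (Robbins and Monro, 1951) seeks the minimizer $x^*\in\mathbb R^d$ of $F(x)=\mathbb Ef(x,\xi)$ through the recursion
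$$x_i=x_{i-1}-\eta_i\nabla f(x_{i-1},\xi_i),\qquad 1\le i\le n,$$
where the $\xi_i$ are i.i.d. and independent of $x_0$. For $\eta_i=\eta i^{-\alpha}$ with $1/2<\alpha<1$, Polyak and Juditsky (1992) proved that the average iterate satisfies $\sqrt n(\bar x_n-x^*)\Rightarrow N(0,\Sigma)$, where
$$\Sigma=A^{-1}SA^{-1},\quad A=\nabla^2F(x^*),\quad S=M(x^*),\quad M(x)=\mathbb E\,\nabla f(x,\xi)\nabla f(x,\xi)^{\mathsf T}.$$

Wei, Zhu, Lyu and Wu (2026) asked how well $\Sigma$ can be estimated from the iterates alone, and obtained the rate $n^{-(1-\alpha)/2}\sqrt{\log n}$. This rate improves as the steps grow, but the theory stops at $\alpha=1/2$. Common schedules use much larger steps: the learning rate is held fixed, or annealed from a fixed peak along a line or a cosine (Loshchilov and Hutter, 2017). The average iterate is then generally inconsistent. What can be learned from such a run?

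**Our contributions:** Suppose $\nabla F$ has smoothness $s>1$. For $k\in\{0,1\}$, define
$$I_k(r)=\sum_{i=1}^n\eta_i^{\,k}\min\Big\{1,\frac{r^2}{\eta_i}\Big\}^{k+d/2}.\tag{1}$$
Let $r_k$ be the unique positive solution of
$$r^{2(s-k)}I_k(r)=1,\qquad\text{and put}\qquad \varepsilon_k=r_k^{\,s-k}=I_k(r_k)^{-1/2}.\tag{2}$$
We prove that, for every slowly varying schedule, **the minimax rate is $\varepsilon_0$ for $x^*$ and $\varepsilon_1$ for $\Sigma$.** Table 1 lists some consequences.

*Table 1: Minimax rates for $d\ge3$. The constant $\eta$ does not depend on $n$.*

| Schedule | $\eta_i$ | Rate for $x^*$ | Rate for $\Sigma$ |
|---|---|---|---|
| Fixed | $\eta$ | $n^{-s/(2s+d)}$ | $n^{-(s-1)/(2s+d)}$ |
| Linear | $\eta(1-\frac{i-1}n)$ | $n^{-s/(2s+2)}$ | $n^{-(s-1)/(2s+2)}$ |
| Cosine | $\eta\cos^2\frac{\pi(i-1)}{2n}$ | $n^{-s/(2s+1)}$ | $n^{-(s-1)/(2s+1)}$ |
| Geometric, $1/s<\alpha<1$ | $\eta n^{-\alpha i/n}$ | $n^{-1/2}$ | $(n/\log n)^{-(s-1)/(2s)}$ |
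| Polynomial, $1/s\le\alpha<1$ | $\eta i^{-\alpha}$ | $n^{-1/2}$ | $n^{-(1-\alpha)/2}$ |

Thus the bias of fixed-rate SGD can be removed using one run, but every method that does so suffers the curse of dimensionality. Annealing removes the dimension from the exponent, and cosine decay gives strictly faster rates than linear decay. Neither permits root-$n$ estimation.

We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_q$ for the $L^q$ norm, and $B(x,r)$ for a closed ball. The symbols $\lesssim$ and $\asymp$ hide constant factors. Put $\delta_i=x_i-x^*$. We call $t_i=\sum_{j\le i}\eta_j$ the *time* at step $i$.

Section 2 reviews earlier work and Section 3 constructs the estimator. Section 4 states the main theorem, Section 5 evaluates it for standard schedules, and Section 6 discusses its limits. Proofs are in the supplement.

## 2 BACKGROUND AND RELATED WORK

Three lines of work are closest to ours.

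The first estimates $\Sigma$ under polynomially decaying steps. Batch means (Chen et al., 2020; Zhu et al., 2023) attain $n^{-(1-\alpha)/4}$, which Wei et al. (2026) improved by bias reduction. Ni and Huo (2026) established the minimax rate $n^{-(1-\alpha)/2}$ for $1/2<\alpha<1$ and a Lipschitz Hessian; see also Belomestny et al. (2026). They regress increments on iterates, an idea related to Lai and Robbins (1979), and compare two trajectory laws for the lower bound. We localize both ideas.

The second studies constant steps. The bias of the average can be reduced by extrapolating between runs with different learning rates (Dieuleveut et al., 2020). Limit theorems are centered at stationary means when the learning rate is fixed (Li et al., 2026), and at $x^*$ when it shrinks with $n$ (Keslin and Wu, 2026). We know of no earlier minimax theory for the trajectory of a fixed or annealed schedule.

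The third is nonparametric regression. The exponents in the first row of Table 1 are those of Stone (1980). Zeros of a regression function under an exogenous design were studied by Härdle and Nixdorf (1987) and Nazin et al. (1989). Balancing bias against the occupation of a neighborhood appears in Gaïffas (2005) and Delattre and Gaïffas (2011). Here the design is generated by the unknown function and by the regression errors themselves, and our main task is to control it at all scales. The density estimate we use is a parametrix argument in the spirit of Konakov and Mammen (2000), closed by a self-bounding step reminiscent of Bolthausen (1982).

## 3 METHOD

### 3.1 Motivation for Localization

The trajectory reveals $g_i=(x_{i-1}-x_i)/\eta_i$, an unbiased measurement of $\nabla F$ at the *query* $x_{i-1}$. This query is spread around $x^*$ on the scale $\sqrt{\eta_i}$. For a radius $r$, put
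$$h_i=\min\{r,\sqrt{\eta_i}\},\qquad w_i=h_i^{2+d}\eta_i^{-d/2}\le\eta_i,\qquad\text{so that}\qquad I_k(r)=\sum_ih_i^{2k-2}w_i.$$
We call $w_i$ the *mass* of step $i$.

Heuristically, $I_0(r)$ counts the queries in $B(x^*,r)$, and $I_1(r)$ sums their squared distances from $x^*$. A local polynomial fit then estimates the $k$-th derivative of $\nabla F$ with bias $r^{s-k}$ and standard deviation $I_k(r)^{-1/2}$. Equation (2) balances the two.

### 3.2 Localized Estimator

Take $k=0$ to estimate $x^*$ and $k=1$ to estimate $\Sigma$. Put $r=r_k$ and $p=\lceil s\rceil-1$. The constants $\mu,L,\Lambda$ come from the assumptions in Section 4, and $\theta,W_0,r_*$ are fixed in Appendix D. If $r>r_*$, or if an operation below is undefined, we output zero.

The first $n_0$ steps give a pilot $\tilde x$, described in Section 3.3. We use the other steps as follows.

1. Divide them into consecutive *epochs* with masses in $[W_0,3W_0]$. Let $h_e$ be the smallest $h_i$ in epoch $e$.
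2. Partition $B(\tilde x,2r)$ into a bounded number of cells of diameter at most $\theta r/\sqrt\Lambda$. In epoch $e$, *accept* the first $\lceil3W_0/h_e^2\rceil$ queries in each cell.
3. Using the accepted queries, fit polynomials $\widehat P_g$ and $\widehat P_M$ of degree at most $p$ to $g_i$ and $g_ig_i^{\mathsf T}$, entrywise by least squares.

Let $\Phi(x)$ list a basis of these polynomials, and put
$$G=\sum_{\text{accepted}}\Phi(x_{i-1})\Phi(x_{i-1})^{\mathsf T},\qquad\lambda(x)=\big(\Phi(x)^{\mathsf T}G^{-1}\Phi(x)\big)^{1/2}.$$
Neither the fits nor $\lambda$ depend on the basis. The estimators are
$$\hat x\in\operatorname*{argmin}_{x\in B(\tilde x,2r)}\big\{|\widehat P_g(x)|+\lambda(x)\big\},\qquad\widehat A=\nabla\widehat P_g(\hat x),\qquad\widehat\Sigma=\widehat A^{-1}\widehat P_M(\hat x)\widehat A^{-\mathsf T}.\tag{3}$$
The penalty $\lambda$ excludes spurious zeros far from the data. The cap in step 2 keeps the Gram matrix within constant factors of a deterministic matrix, which avoids a logarithmic loss.

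### 3.3 Single-Pass Implementation

**The pilot.** Put $\ell=\log(1/r)$. Let $n_0$ be the smallest $m\ge0$ such that $m=n$, or $\eta_{m+1}\le r^2/\ell$, or $\sum_{i\le m}w_i\ge\ell^{d+5}$. If $\eta_{n_0+1}\le r^2/\ell$, take $\tilde x=x_{n_0}$.

Otherwise put $\vartheta=\mu/(14L)$ and $N=\lceil\ell^2/r^2\rceil$. Start from the ball $B(0,L)$, and repeat the following stage $\lceil\log_2(L/r)\rceil$ times during the first $n_0$ steps.

- Let $\varrho$ be the radius of the current ball. Choose a $\vartheta\varrho$-net of bounded size in it.
- For each net point $z$, average the next $N$ gradients whose queries lie in $B(z,2\vartheta\varrho)$.
- As soon as a completed average has norm at most $4L\vartheta\varrho$, end the stage and replace the ball by the corresponding $B(z,\varrho/2)$.

The pilot is the final center.

**Cost.** The procedure stores only counters, running sums and normal equations. Its memory and its cost per step do not grow with $n$. Formula (3) is evaluated once, at the end.

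## 4 THEORETICAL GUARANTEE

### 4.1 The Mean Estimation Model

The simplest model already shows why (2) cannot be improved. Let $f_0(x,\xi)=|x-\xi|^2/2$ with $\xi\sim N(0,\mathbf I_d)$. Start from $x_0\sim N(0,v_0\mathbf I_d)$, where $v_0=\min\{\eta_1,1\}$. Then $x_i\sim N(0,v_i\mathbf I_d)$, with $v_i=(1-\eta_i)^2v_{i-1}+\eta_i^2$.

Fix a smooth function $\psi$ that equals one on $B(0,1/2)$ and vanishes outside $B(0,1)$. For $r\le1$ and $\zeta>0$, define
$$f_1=f_0+\Delta,\qquad\Delta(x)=\zeta r^{s-k}(e_1^{\mathsf T}x)^{k+1}\psi(x/r).$$

**Proposition 1.** *For any positive step sizes, the trajectory laws under $f_0$ and $f_1$ satisfy*
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\zeta^2r^{2(s-k)}\sum_{i=1}^nv_{i-1}^{\,k}\min\{1,r^2/v_{i-1}\}^{k+d/2}.$$

When $v_{i-1}\asymp\eta_i$, the sum has order $I_k(r)$. The two models are then hard to distinguish at $r=r_k$, although their targets differ by order $\varepsilon_k$.

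### 4.2 General Minimax Analysis

Fix $d\ge1$, $s>1$, $0<\mu\le1$ and $L,\Lambda\ge1$. Let $q$ be the smallest even integer with $q\ge\max\{d+4,2s\}$.

**Assumption 1.** $F$ is $\mu$-strongly convex, $|x^*|\le L$, and $\mathbb E\nabla f(x,\xi)=\nabla F(x)$. Moreover,
$$\|\nabla f(x^*,\xi)\|_q\le L,\qquad\|\nabla f(x,\xi)-\nabla f(y,\xi)\|_q\le L|x-y|.$$

**Assumption 2.** There are polynomials $P_g,P_M$ in $x-x^*$, of degree at most $p$ and with coefficients bounded by $L$, such that on $B(x^*,1)$
$$|\nabla F(x)-P_g(x)|\le L|x-x^*|^s,\qquad|M(x)-P_M(x)|\le L|x-x^*|^{s-1}.$$

**Assumption 3.** For some $z_0\in B(0,L)$ and all $x\in B(x^*,\mu)$, the law of $\nabla f(x,\xi)$ dominates $\mu$ times Lebesgue measure on $B(z_0,\mu)$.

**Assumption 4.** The steps are deterministic, $0<\eta_i\le\bar\eta$ and $t_n\ge\tau$. Also, $\eta_i\le\Lambda\eta_j$ whenever $|t_i-t_j|\le\tau$.

Assumption 1 is standard apart from the order $q$. For $s=2$, Assumption 2 amounts to the quadratic Taylor remainder used in the proofs of Wei et al. (2026). Assumption 3 holds, with suitable constants, for least squares with Gaussian covariates and errors. The noise may be non-Gaussian and depend on $x$. Assumption 4 allows increases, cycles and jumps by a bounded factor.

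Let $\mathcal M$ be the class of problems and initial laws that satisfy Assumptions 1–3 and $\|\delta_0\|_q\le L_0\sqrt{\eta_1}$. Since $L_0$ is arbitrary, any bounded start is allowed when $\eta_1$ does not depend on $n$.

**Theorem 2.** *There is $\bar\eta>0$, depending only on $d,s,\mu,L,\Lambda$, with the following property. For every $L_0>0$ and $\beta\in(0,1)$ there are $\tau,C,c>0$ such that, for every $n$ and every schedule satisfying Assumption 4:*

*(i) The estimators (3) satisfy*
$$\sup_{\mathcal M}\mathbb P\big(|\hat x-x^*|>C\varepsilon_0\big)\le\beta,\qquad\sup_{\mathcal M}\mathbb P\big(|\widehat\Sigma-\Sigma|>C\varepsilon_1\big)\le\beta.$$

*(ii) If $1/\mu$, $L$ and $L_0$ exceed a constant depending on $d$ and $s$, then all estimators $\check x,\check\Sigma$ based on $x_0,\dots,x_n$ satisfy*
$$\sup_{\mathcal M}\mathbb P\big(|\check x-x^*|\ge c\varepsilon_0\big)\ge\tfrac13,\qquad\sup_{\mathcal M}\mathbb P\big(|\check\Sigma-\Sigma|\ge c\varepsilon_1\big)\ge\tfrac13.$$

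**Remark 1.** The ball $B(\hat x,C\varepsilon_0)$ is a uniformly valid confidence region. Its size is optimal in order, because any point of a much smaller region would contradict (ii).

## 5 RATES FOR STANDARD SCHEDULES

**Corollary 3.** *Under the conditions of Theorem 2, $x^*$ is estimable at rate $n^{-1/2}$ if and only if a nonvanishing fraction of the steps satisfy $\eta_i\lesssim n^{-1/s}$.*

The next result assumes only $\|\delta_0\|_q\le L_0$. For the geometric schedule, and for $\alpha=0$, the peak step must be below $\bar\eta$.

**Corollary 4.** *Let $\eta_i\asymp n^{-\alpha}(1-\frac{i-1}n)^\nu$ with $0\le\alpha<1$ and $\nu\ge0$. Alternatively, let $\eta_i=\eta i^{-\alpha}$ and set $\nu=0$. Define the effective dimension*
$$d_*=\min\{d,\,2/\nu\}.$$
*The minimax rates in probability for $x^*$ ($k=0$) and $\Sigma$ ($k=1$) are*
$$\big(n^{1+\alpha d_*/2}\big)^{-(s-k)/(2s+d_*)}\quad\text{if }\alpha s<1,\qquad\quad n^{-(1-k\alpha)/2}\quad\text{if }\alpha s\ge1.$$
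*When $d\nu=2$, the quantity $n^{1+\alpha d_*/2}$ is multiplied by $\log n$. For the geometric schedule, the rates in Table 1 hold in every dimension.*

Only the order of vanishing at the end of the schedule matters. For example, a plateau followed by a linear cooldown over a fixed fraction of the run has $\nu=1$.

## 6 DISCUSSION

Equation (2) measures the statistical value of a schedule. Steps far above $r_k^2$ rarely place a query close enough to $x^*$ to be useful. Steps far below it help to locate $x^*$, but say little about curvature.

Our bounds hold in probability and in fixed dimension, with large constants. The estimator uses $s,\mu,L$ and the schedule, and we have not tested it numerically. Assumption 3 excludes purely discrete noise. Adaptation to unknown smoothness, momentum and data-dependent step sizes remain open.

# Supplementary Materials

## A PROOF SKETCH OF THE MAIN THEOREM

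Appendix B shows that, after one unit of time, the iterate has a density component of order $\eta_i^{-d/2}$ near $x^*$. It follows that small balls are visited at least as often as (1) predicts. Appendix C proves the lower bound. Appendix D turns the visit counts into a bound on the Gram matrix and proves the upper bound. Appendix E evaluates (2).

Write $\mathbb E_i$ for expectation given $x_0,\dots,x_i$. Constants $c,C$ never depend on $n$, the particular schedule, or the problem in $\mathcal M$. We choose constants in this order: $t_*$ and $R$ in Lemma 7; then $\bar\eta\le1/4$; then $W_0$; then $\tau$; and finally $r_*$. The first three do not depend on $L_0$ or $\beta$. The constants in Appendix B are uniform over all sufficiently large $\tau$.

## B TECHNICAL SUPPLEMENT

**Lemma 5 (moments).** *For $l\in\{2,q\}$, with $C$ independent of $L_0$,*
$$\mathbb E_{i-1}|\delta_i|^l\le(1-\mu\eta_i)|\delta_{i-1}|^l+C\eta_i^{1+l/2}.\tag{4}$$
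*Moreover, $\|\delta_{i-1}\|_q\lesssim\sqrt{\eta_i}$.*

*Proof.* Write $\delta=\delta_{i-1}$ and $\eta=\eta_i$. Expand the even power $|\delta-\eta g_i|^l$ and use $\delta^{\mathsf T}\nabla F(x_{i-1})\ge\mu|\delta|^2$. This gives
$$\mathbb E_{i-1}|\delta_i|^l\le(1-l\mu\eta+C\eta^2)|\delta|^l+C\sum_{j=2}^l\eta^j|\delta|^{l-j}.$$
Since $\eta^j\le\eta^{1+j/2}$, Young's inequality bounds the last term by $\frac12\mu\eta|\delta|^l+C\eta^{1+l/2}$. This proves (4) for small $\bar\eta$.

Iterating Assumption 4 gives $\eta_j\le\Lambda^{1+2|t_i-t_j|/\tau}\eta_i$. For large $\tau$, therefore, $\eta_j^{q/2}\le Ce^{\mu|t_i-t_j|/2}\eta_i^{q/2}$. Unrolling (4) yields
$$\mathbb E|\delta_i|^q\le C\eta_i^{q/2}\Big(1+\sum_{j\le i}\eta_je^{-\mu(t_i-t_j)/2}\Big)\le C\eta_i^{q/2}.$$
Adjacent steps are comparable, which completes the proof. ∎

**Lemma 6 (density).** *Fix $R\ge1$, and let $\bar\eta$ be small enough in terms of $R$. Suppose $1\le t_b-t_a\le3$, and put $\eta=\eta_{a+1}$. Given any $\delta_a\in B(0,R\sqrt\eta)$, the law of $\delta_b$ dominates $c\eta^{-d/2}$ times Lebesgue measure on $B(0,R\sqrt\eta)$.*

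*Proof.* Put $Y_i=\delta_i/\eta$. Its increments are $Z_i=-\rho_ig_i$, where $\rho_i=\eta_i/\eta\in[1/\Lambda,\Lambda]$. Consider any $m$ consecutive steps in $(a,b]$, renumbered $1,\dots,m$. We first prove the following claim for suitable constants $m_0$ and $\kappa$.

> If $m_0\le m\le\kappa^2/(R^2\eta)$ and $Y_0=y\in B(0,2R/\sqrt\eta)$, then the law of $Y_m$ dominates $cm^{-d/2}$ times Lebesgue measure on $B(y,\sqrt m)$.

*Step 1: one increment.* Let $U=B(0,3R/\sqrt\eta)$, and take $3R\sqrt{\bar\eta}\le\mu/2$. When $Y_{i-1}\in U$, Assumption 1 gives
$$|\mathbb E_{i-1}Z_i|+|\mathbb E_{i-1}Z_iZ_i^{\mathsf T}-\rho_i^2S|\le CR\sqrt\eta\le C\kappa m^{-1/2},\qquad\mathbb E_{i-1}|Z_i|^{d+4}\le C.$$
Assumption 3 gives $S\succeq c\mathbf I_d$. Let $\phi_v$ be the density of $N(0,vS)$, and put
$$\omega_v(u)=v^{-d/2}(1+|u|/\sqrt v)^{-d-1}.$$
Then $|\nabla^l\phi_v|\le Cv^{-l/2}\omega_v$ for $l\le3$. For $v\ge1$ we also have $\omega_v(u+z)\le(1+|z|)^{d+1}\omega_v(u)$.

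Compare $Z_i$ with an $N(0,\rho_i^2S)$ increment, using Taylor's formula with third-order remainder. For $v\ge1$, $Y_{i-1}\in U$ and every $z$,
$$\big|\mathbb E_{i-1}\phi_v(Y_i-z)-\phi_{v+\rho_i^2}(Y_{i-1}-z)\big|\le C\Big(\frac{\kappa}{\sqrt{mv}}+v^{-3/2}\Big)\omega_v(Y_{i-1}-z).\tag{5}$$

*Step 2: a smoothed upper bound.* Let $\pi_j$ be the law of $Y_j$ restricted to the event $\{Y_0,\dots,Y_j\in U\}$. For $K\ge1$, define the finite number
$$\Gamma=1+\max_{0\le j\le m}\ \sup_z\ (K+j)^{d/2}(\pi_j*\phi_K)(z).$$
Fix $j\le m$ and put $V_i=K+\sum_{i<l\le j}\rho_l^2\asymp K+j-i$. Telescoping (5) gives
$$(\pi_j*\phi_K)(z)=\phi_{V_0}(y-z)-D_j(z)+E_j(z),\tag{6}$$
where
$$D_j(z)=\sum_{i=1}^j\mathbb E\big[\phi_{V_i}(Y_i-z);\ Y\text{ first leaves }U\text{ at step }i\big]\ge0$$
and
$$|E_j(z)|\le C\sum_{i=1}^j\Big(\frac\kappa{\sqrt{mV_i}}+V_i^{-3/2}\Big)(\pi_{i-1}*\omega_{V_i})(z).$$

For $v\ge K$, shifts of length at most $\sqrt K$ change $\omega_v$ by a bounded factor. Hence $\omega_v\le C\omega_v*\phi_K$. Since $\int\omega_v\le C$ and $\omega_v\le v^{-d/2}$,
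$$\pi_{i-1}*\omega_{V_i}\le\min\big\{C\Gamma(K+i-1)^{-d/2},\,V_i^{-d/2}\big\}\le C\Gamma(K+j)^{-d/2}.$$
Consequently,
$$|E_j(z)|\le C(\kappa+K^{-1/2})\,\Gamma\,(K+j)^{-d/2},\tag{7}$$
with $C$ independent of $K$ and $\kappa$. By (6), $\Gamma\le C+C(\kappa+K^{-1/2})\Gamma$. Thus $\Gamma\le2C$ when $\kappa$ is small and $K$ is large.

*Step 3: a lower bound for balls.* Suppose $m\ge K$, $j\ge m/2$ and $|z-y|\le2\sqrt m$. The first term in (6) is at least $cm^{-d/2}$, with $c$ independent of $K$ and $\kappa$.

Every exit point is at distance at least $(\kappa^{-1}-2)\sqrt m$ from $z$. Since $\sup_v\phi_v(u)\le C|u|^{-d}$, we get $D_j(z)\le C\kappa^dm^{-d/2}$. By (7), we may now fix $\kappa$ and $K$ so that $(\pi_j*\phi_K)(z)\ge cm^{-d/2}$.

Step 2 also gives $\pi_j*\omega_K\le Cm^{-d/2}$, and $\phi_K/\omega_K$ tends to zero at infinity. So for a large constant $K'$, at least half of the integral $(\pi_j*\phi_K)(z)$ comes from $B(z,K')$. Therefore
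$$\pi_j(B(z,K'))\ge cm^{-d/2}.\tag{8}$$

*Step 4: from balls to a density.* While the iterate is in $B(x^*,\mu)$, Assumption 3 shows that the conditional law of $Z_i$ dominates $\mu\Lambda^{-d}$ times Lebesgue measure on $B(-\rho_iz_0,\mu/\Lambda)$.

Fix an integer $j_0>2+\Lambda K'/\mu$. The $j_0$-fold convolution of the indicator of $B(0,\mu/\Lambda)$ is bounded below on $B(0,K')$. For small $\bar\eta$, any $j_0$ such increments started from $U$ keep the iterate in $B(x^*,\mu)$.

Given $u\in B(y,\sqrt m)$, apply (8) with $j=m-j_0$ and $z=u+z_0\sum_{j<i\le m}\rho_i$. This is allowed when $m_0$ is large. Convolving with the last $j_0$ increments gives density at least $cm^{-d/2}$ at $u$, which proves the claim.

*Step 5: chaining.* We have $1/(\Lambda\eta)\le b-a\le3\Lambda/\eta$. Split $(a,b]$ into $N_1$ nearly equal pieces. If $N_1$ is a large constant and $\bar\eta$ is small, each length $m$ satisfies the conditions of the claim, and also $\sqrt m\ge4R/(N_1\sqrt\eta)$.

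Join $Y_a$ to any target in $B(0,R/\sqrt\eta)$ by $N_1$ equal segments. Place a ball of radius $R/(N_1\sqrt\eta)$ at each intermediate point. The claim applies between any two points of consecutive balls. Integrating over the intermediate balls gives density at least $c\eta^{d/2}$ for $Y_b$. Rescaling proves the lemma. ∎

**Lemma 7 (visits).** *Fix $\theta\in(0,1]$. Let $\mathcal I$ be an interval of steps on which $\eta_i\ge h^2$, and put $W=\sum_{i\in\mathcal I}h^{2+d}\eta_i^{-d/2}$. Any fixed ball of radius $\theta h$ inside $B(x^*,h)$ contains at least $cW/h^2$ queries from $\mathcal I$, except with probability $Ce^{-cW}$.*

*Proof.* Cut $\mathcal I$ into blocks $(a_b,a_{b+1}]$ with durations in $[t_*,t_*+1]$, where $t_*\ge4$, and a remainder shorter than $t_*$. Put
$$\gamma_b=\eta_{a_b+1},\qquad u_b=(h^2/\gamma_b)^{1+d/2}\le1,\qquad V_b=\frac{|\delta_{a_b}|^2}{R^2\gamma_b}.$$
We may assume $W\ge2t_*$, since otherwise the statement is trivial for large $C$. The remainder contributes at most $t_*$ to $W$, so $\sum_bu_b\ge cW$.

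For $\tau\ge t_*+2$, inequality (4) gives
$$\mathbb E_{a_b}[u_{b+1}V_{b+1}]\le\Lambda^{2+d/2}u_b\big(e^{-\mu t_*}V_b+C/R^2\big)\le u_b(1+V_b)/4.$$
The last inequality fixes our choice of $t_*$ and $R$.

Let $X_b$ be $h^2/(t_*+1)$ times the number of queries from block $b$ in the ball. Then $0\le X_b\le1$. The block has at least $c/\gamma_b$ steps with $1\le t_{i-1}-t_{a_b}\le3$. By Lemma 6, for some $c_1\in(0,1]$,
$$\mathbb E_{a_b}X_b\ge c_1u_b\mathbf 1\{V_b\le1\}\ge c_1u_b(1-V_b).$$

Put $U_b=1+c_1u_bV_b$, and set $U_{b+1}=1$ after the last block. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E_{a_b}[e^{-X_b}U_{b+1}]\le1-\tfrac14c_1u_b+\tfrac34c_1u_bV_b\le(1-c_1u_b/4)\,U_b.$$
Iterate this, and bound $\mathbb EU_1$ by Lemma 5. We obtain
$$\mathbb Ee^{-\sum_bX_b}\le Ce^{-c_1\sum_bu_b/4}.$$
By Markov's inequality, $\sum_bX_b\ge c_1\sum_bu_b/8$ except with probability $Ce^{-cW}$. ∎

## C MEAN ESTIMATION MODEL

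*Proof of Proposition 1.* The two models have the same initial law. Their transitions are Gaussian with covariance $\eta_i^2\mathbf I_d$, and the means differ by $\eta_i\nabla\Delta(x_{i-1})$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\tfrac12\sum_i\mathbb E_{\mathbb P_0}|\nabla\Delta(x_{i-1})|^2.$$
Now $|\nabla\Delta(x)|\le C\zeta r^{s-k}|x|^k\mathbf 1\{|x|\le r\}$. For $X\sim N(0,v\mathbf I_d)$,
$$\mathbb E|X|^{2k}\mathbf 1\{|X|\le r\}\le C\min\{v^k,\ r^{2k+d}v^{-d/2}\}.$$
Summing over $i$ proves the claim. ∎

*Proof of Theorem 2(ii).* Take $r=r_k$. Since $I_k(1)\ge t_n\ge1$, we have $r\le1$.

*The targets are separated.* By scaling, $\nabla\Delta$ has Hölder norm of order $s$ at most $C\zeta$. For small $\zeta$, both models therefore satisfy Assumptions 1–3, with $z_0=0$ and $M=\mathbf I_d+\nabla F\nabla F^{\mathsf T}$. Under $f_0$, we have $x^*=0$ and $\Sigma=\mathbf I_d$. Under $f_1$,
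$$x^*=-\zeta\varepsilon_0e_1\quad\text{if }k=0,\qquad\quad\Sigma=(\mathbf I_d+2\zeta\varepsilon_1e_1e_1^{\mathsf T})^{-2}\quad\text{if }k=1.$$
In either case the targets differ by at least $\zeta\varepsilon_k$.

*The initial law is admissible.* It suffices to show $\varepsilon_0\le C\sqrt{\eta_1}$ and take $\zeta$ small. If $r_0^2\le\eta_1$, this follows from $\varepsilon_0\le r_0$. Otherwise, the first unit of time contains at least $c/\eta_1$ steps, each contributing at least $\Lambda^{-d/2}$ to $I_0(r_0)=\varepsilon_0^{-2}$.

*The laws are close.* Lemma 5 gives $v_{i-1}\lesssim\eta_i$. For the reverse inequality, unroll the recursion for $v_{i-1}$. Keep the initial term if $t_{i-1}\le1$, and otherwise keep the terms from the last unit of time. Either choice gives $v_{i-1}\gtrsim\eta_i$.

Proposition 1 and (2) now give $\mathrm{KL}\le C\zeta^2$. For small $\zeta$, Pinsker's inequality bounds the total variation distance by $1/3$. Every estimator then errs by at least $\zeta\varepsilon_k/2$ with probability at least $1/3$ under one of the two models. ∎

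## D PROOF OF THEOREM 2(i)

If $r>r_*$, the result is immediate, since $|x^*|\le L$ and $|\Sigma|\le L^2/\mu^2$. We may therefore take $r$ as small as needed. Let $W_0\ge1$ and $\tau>3W_0+1$.

### D.1 The Pilot

For $i\le n_0$ we have $h_i^2\ge r^2/\ell$. These steps contribute at most $(\ell/r^2)^{1-k}(\ell^{d+5}+1)$ to $I_k(r)=r^{-2(s-k)}$. Since $s>1$,
$$\sum_{i>n_0}h_i^{2k-2}w_i\ge\tfrac12r^{-2(s-k)}.\tag{9}$$
In particular, $n_0<n$.

We show that $\mathcal E=\{|\tilde x-x^*|\le r\}$ has probability at least $1-C/\ell$. If $\eta_{n_0+1}\le r^2/\ell$, this follows from Lemma 5.

Otherwise, split the first $n_0$ steps into one interval per stage, each of mass at least $c\ell^{d+4}$. Apply Lemma 7 with $h=r/\sqrt\ell$, so that $W\ge c\ell^3$. Except with probability $C\ell e^{-c\ell^3}$, every interval has at least $N$ queries in $B(x^*,\vartheta r)$.

Each average uses at most $N$ predictably selected queries from a bounded region. Its noise is thus a martingale sum divided by $N$, with second moment at most $C/N$. Every stage has $\varrho\ge r$. By Chebyshev's inequality and a union bound, all these noises are at most $L\vartheta\varrho$, except with probability $C\ell/(Nr^2)\le C/\ell$.

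On these events, suppose the current ball contains $x^*$. Any net point $z$ that ends the stage satisfies
$$\mu|z-x^*|\le|\nabla F(z)|\le(4+1+2)L\vartheta\varrho=\mu\varrho/2.$$
So the next ball also contains $x^*$.

Moreover, a net point within $\vartheta\varrho$ of $x^*$ receives every query in $B(x^*,\vartheta r)$. Its completed average has norm at most $(3+1)L\vartheta\varrho$. By induction, stage $j$ ends no later than interval $j$. The final radius is at most $r$, so $\mathcal E$ holds.

### D.2 The Design

*Epochs exist.* We need the steps after $n_0$ to have total mass at least $W_0$. For $k=1$, this follows from (9).

For $k=0$, suppose the mass is below $W_0$. Then (9) forces $\eta_i=h_i^2\le2W_0r^{2s}$ for some $i$. All steps within time $\tau$ of $i$ then satisfy $\eta_j\le r^2/\ell$. They come after $n_0$ and have $w_j=\eta_j$, so their mass is at least $\tau-1$. This is a contradiction.

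Since $w_i\le1$, we obtain the epochs by cutting whenever the mass reaches $W_0$ and merging the remainder into the last epoch.

*Each epoch has one scale.* Call an epoch *cold* if it contains a step with $\eta_i<r^2/\Lambda$, and *hot* otherwise. Within time $\tau$ of such a step, mass equals time. A cold epoch therefore lasts at most $3W_0$ units of time and has at most $3W_0/h_e^2$ steps. In a hot epoch, $h_e\ge r/\sqrt\Lambda$. In both cases $h_e\le h_i\le\sqrt\Lambda h_e$ throughout the epoch.

For real $l\ge0$, define $J_l=\sum_eh_e^{2l-2}$. By (9),
$$J_k\asymp\varepsilon_k^{-2},\qquad J_s\le r^{2(s-k)}J_k\le C,\qquad J_{s-1}\le r^{2(s-1)}J_0.\tag{10}$$

*Upper bound.* Let $\chi_i$ indicate that $\mathcal E$ holds and query $i$ is accepted. This indicator is predictable. For $0\le l\le s$,
$$\mathbb E\sum_i\chi_i|\delta_{i-1}|^{2l}\le CJ_l.\tag{11}$$
For a cold epoch, use Lemma 5 and the bound on its number of steps. A hot epoch accepts at most $C/h_e^2$ queries, each within $3r\le Ch_e$ of $x^*$.

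*Lower bound.* Use the monomial basis $\Phi(x)=((x-x^*)^{\mathbf m})_{|\mathbf m|\le p}$, of size $Q$, and put $H=\operatorname{diag}(J_{|\mathbf m|})$. Choose nodes $z_1,\dots,z_Q\in B(0,1/2)$ on which interpolation of degree $p$ is unique.

By continuity, there is $\theta\in(0,1/4)$ with two properties. The balls $B(z_j,2\theta)$ are disjoint. Also, for all $y_j\in B(z_j,2\theta)$ and every coefficient vector $b$,
$$\sum_j\Big(\sum_{\mathbf m}b_{\mathbf m}y_j^{\mathbf m}\Big)^2\ge c|b|^2.\tag{12}$$

Call epoch $e$ *good* if each ball $B(x^*+h_ez_j,\theta h_e)$ receives at least $h_e^{-2}$ of its queries. Lemma 7 applies with $W\ge\Lambda^{-1-d/2}W_0$. For large $W_0$, an epoch fails to be good with probability at most $Ce^{-cW_0}$, where the constants do not depend on $W_0$.

By Markov's inequality, we can fix $W_0$ so that, with probability at least $1-\beta/3$, good epochs supply at least half of each of $J_0,\dots,J_p$.

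On $\mathcal E$, a good epoch has at least $h_e^{-2}$ *accepted* queries in each enlarged ball $B(x^*+h_ez_j,2\theta h_e)$. This is clear if no query in the smaller ball is rejected. If one is rejected, its cell is full and the epoch is hot. That cell has diameter at most $\theta h_e$, so it lies in the enlarged ball.

By (12), a good epoch contributes at least $c\operatorname{diag}(h_e^{2|\mathbf m|-2})$ to $G$. Summing gives
$$G\succeq cH.\tag{13}$$

### D.3 The Estimation Error

Write an entry of $g_i$ or $g_ig_i^{\mathsf T}$ as $b^{\mathsf T}\Phi(x_{i-1})+R_i+\epsilon_i$. Here $b$ and $R_i$ come from Assumption 2, and $\epsilon_i$ is a martingale difference. Its conditional variance is bounded when $\chi_i=1$, because $q\ge4$.

Least squares is an orthogonal projection. On $\mathcal E$ and (13), this gives
$$|G^{1/2}(\hat b-b)|\le\Big(\sum_i\chi_iR_i^2\Big)^{1/2}+C\Big|H^{-1/2}\sum_i\chi_i\Phi(x_{i-1})\epsilon_i\Big|.$$
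By (11), the second term has bounded second moment. The first has second moment at most $CJ_s$ for $g_i$, and at most $CJ_{s-1}$ for $g_ig_i^{\mathsf T}$.

Take $r_*$ small enough that $\mathbb P(\mathcal E)\ge1-\beta/3$. By (10) and Markov's inequality, with probability at least $1-\beta$ we have $\mathcal E$, (13), and
$$|G^{1/2}(\hat b-b)|\le\begin{cases}C&\text{for all entries of }g_i,\\ C(1+J_{s-1}^{1/2})&\text{for all entries of }g_ig_i^{\mathsf T}.\end{cases}\tag{14}$$
We work on this event.

*The minimizer.* By (14) and Cauchy–Schwarz, $|\widehat P_g-P_g|\le C\lambda$ everywhere. Also $P_g(x^*)=0$. On $B(x^*,3r)$, strong convexity and Assumption 2 give $|P_g(x)|\ge\mu|x-x^*|/2$. Since $x^*$ is a candidate in (3),
$$|\hat x-x^*|\lesssim|\widehat P_g(\hat x)|+\lambda(\hat x)\le|\widehat P_g(x^*)|+\lambda(x^*)\lesssim\lambda(x^*)\lesssim J_0^{-1/2}.\tag{15}$$
For $k=0$, this is the required bound by (10).

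*The covariance.* Let $k=1$ and $\sigma^2=J_1/J_0$. Jensen's inequality gives $J_l\ge J_0\sigma^{2l}$ for integers $l\ge0$. Since $J_1$ is the number of epochs, (15) gives $|\hat x-x^*|\le C\sigma$.

By (13) and (14), each coefficient of degree $l$ in $\widehat P_g-P_g$ is at most $CJ_0^{-1/2}\sigma^{-l}$. Using $\nabla P_g(x^*)=A$ and $J_0\ge J_1$,
$$|\widehat A-A|\lesssim J_0^{-1/2}\sigma^{-1}+|\hat x-x^*|\lesssim J_1^{-1/2}\lesssim\varepsilon_1.$$
In the same way, $P_M(x^*)=S$ and (10) give
$$|\widehat P_M(\hat x)-S|\lesssim J_0^{-1/2}(1+J_{s-1}^{1/2})\lesssim J_1^{-1/2}+r^{s-1}\lesssim\varepsilon_1.$$
Finally, $A\succeq\mu\mathbf I_d$, so $\widehat A$ has a bounded inverse for small $r$. Hence $|\widehat\Sigma-\Sigma|\lesssim\varepsilon_1$. ∎

## E PROOF OF AUXILIARY RESULTS

*Proof of Corollary 3.* Since $I_0\le n$, we have $r_0^2\ge n^{-1/s}$. If $cn$ steps satisfy $\eta_i\lesssim n^{-1/s}$, then $I_0(r_0)\gtrsim n$, and so $\varepsilon_0\lesssim n^{-1/2}$.

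Conversely, suppose $\varepsilon_0\lesssim n^{-1/2}$. Then $r_0^2\lesssim n^{-1/s}$ and $I_0(r_0)\ge2cn$ for some $c>0$. Steps with $\eta_i>c^{-2/d}r_0^2$ contribute at most $cn$ to $I_0(r_0)$. There must be at least $cn$ other steps. ∎

*Proof of Corollary 4.* We first treat the annealed and polynomial schedules. Let $n_1$ be the last index with $t_n-t_{n_1}\ge\tau$, and call $(n/2,n_1]$ the *core*.

*Reduction to the core.* On the second half of the run, with $u=1-(i-1)/n$,
$$\eta_i\asymp n^{-\alpha}u^\nu,\qquad t_n-t_{i-1}\asymp n^{1-\alpha}u^{\nu+1}.$$
For two core steps within time $\tau$, the remaining times differ by at most a factor of three. So for large $n$ the core satisfies Assumption 4, with $\Lambda$ independent of $\tau$ and of the overall scale of the steps.

By (4), the $q$-th moment is bounded at step $n/4$. The finitely many polynomial steps above $\bar\eta$ affect only this bound. Applying (4) up to step $n/2$ gives $\|\delta_{\lfloor n/2\rfloor}\|_q\lesssim n^{-\alpha/2}$, independently of $\tau$. Theorem 2(i) thus applies to the core.

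For the lower bound, apply Proposition 1 to the whole run. As in Appendix C, $v_{i-1}\asymp\eta_i$ for $i\le n_1$. The first half contributes at most
$$Cn^{1-k\alpha}\min\{1,r^2n^\alpha\}^{k+d/2}$$
to the sum, which is the order of the third quarter's contribution. After $n_1$ there are $O(1/\eta_{n_1})$ steps, each of size $O(\eta_{n_1})$. There $v_i\asymp\eta_{n_1}$, so these steps contribute at most a constant times the last unit of time in the core. Both bounds are therefore given by (2) evaluated on the core.

*The case $\alpha s<1$.* Put $\rho=r^2n^\alpha$ and $u_0=1-n_1/n\asymp n^{-(1-\alpha)/(\nu+1)}$. Then
$$I_k(r)\asymp nr^{2k}\int_{u_0}^{1/2}\min\{1,u^\nu/\rho\}^k\min\{1,\rho/u^\nu\}^{d/2}\,du.$$
Let $\rho\to0$. If $d\nu<2$, the integral has order $\rho^{d/2}$. If $d\nu\ge2$ and $\rho^{1/\nu}\gg u_0$, it has order $\rho^{1/\nu}$, with an extra factor $\log(1/\rho)$ when $d\nu=2$.

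Solving (2) gives the stated rates. When $d\nu\ge2$, the solution satisfies $\rho^{1/\nu}\asymp n^{-(1-\alpha s)/(s\nu+1)}$ up to a logarithm. This exceeds $u_0$ by a power of $n$, because $s>1$.

*The case $\alpha s\ge1$.* For $r\gtrsim n^{-\alpha/2}$ we have $I_k(r)\asymp n^{1-k\alpha}$. At $r=n^{-\alpha/2}$, the left side of (2) has order $n^{1-\alpha s}\le1$. Hence $r_k\gtrsim n^{-\alpha/2}$, and $\varepsilon_k\asymp n^{-(1-k\alpha)/2}$.

*Geometric decay.* A time span $\tau$ contains $O(\tau n^\alpha)$ steps, over which the learning rate changes by a factor $1+o(1)$. Theorem 2 applies directly, and Corollary 3 gives $\varepsilon_0\asymp n^{-1/2}$.

Each dyadic range of step sizes contains order $n/\log n$ steps. Thus $I_1(r)\asymp r^2n/\log n$ for $n^{-\alpha}\le r^2\le1$. Solving (2) gives $\varepsilon_1\asymp(n/\log n)^{-(s-1)/(2s)}$. ∎
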